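\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{THM}{Theorem}[section]
\newtheorem{PROP}{Proposition}[section]
\newtheorem{LEM}{Lemma}[section]
\newtheorem{COR}{Corollary}[section]
\newtheorem{ASS}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{REM}{Remark}[section]
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}

\title{Best bounded-increment approximations of light-tailed M/G/1-type Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether the level-increment (LI) truncation is the most accurate way to bound the jumps of an M/G/1-type Markov chain. We assume that the transition blocks of large index are positive and that the stationary distribution has an exponentially heavier tail than the level increments. Let $E_N$ be the least total-variation error of the stationary distribution that can be achieved by resizing the upward jumps to at most $N$ levels. If the stationary generating function is meromorphic in the plane, we prove that $E_N^{1/N}\to1/\rho$, where $\rho$ is determined by the signs of that function on the positive axis beyond its radius of convergence. If the function is rational, we obtain the exact order of $E_N$ and decide when the error can be made zero. For the M/G/1 queue with gamma service times of shape $\alpha$, the best error is polynomially smaller than the LI error if $\alpha$ is not an integer, exponentially smaller if $\alpha$ is even, and eventually zero if $\alpha$ is odd.
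\end{abstract}

\section{Introduction}

This paper studies how closely the stationary distribution of an M/G/1-type Markov chain can be matched by a chain of the same type with bounded level increments. M/G/1-type chains describe BMAP/GI/1 queues and many related models \cite{Luca91,Neut89}, and a bound on the increments is what makes the sums in Ramaswami's recursion \cite{Rama88} finite.

Let level $0$ be the set $\{0\}\times\{1,\dots,M_0\}$, let level $k\ge1$ be $\{k\}\times\{1,\dots,M_1\}$, and let $\mathbb S$ be the union of the levels. An M/G/1-type stochastic matrix on $\mathbb S$ has the block form
\[
P=\begin{pmatrix}
B_0&B_1&B_2&B_3&\cdots\\
B_{-1}&A_0&A_1&A_2&\cdots\\
O&A_{-1}&A_0&A_1&\cdots\\
O&O&A_{-1}&A_0&\cdots\\
\vdots&\vdots&\vdots&\vdots&\ddots
\end{pmatrix}.
\]
We call such a matrix \emph{admissible} if it satisfies the following standard condition, in which $e$ is a column of ones.

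\begin{ASS}\label{ass:basic}
Both $P$ and $A=\sum_{k\ge-1}A_k$ are irreducible and stochastic, $\sum_{k\ge1}kB_ke$ is finite, and $\sigma=\varpi\sum_{k\ge-1}kA_ke<0$, where $\varpi$ is the stationary distribution of $A$.
\end{ASS}

An admissible matrix is positive recurrent \cite[Chapter XI, Proposition 3.1]{Asmu03}. We write $\pi=(\pi_0,\pi_1,\dots)$ for its stationary distribution, partitioned by levels.

The usual way to bound the increments is the \emph{level-increment (LI) truncation} $P^{(N)}$, which shortens every jump of more than $N$ levels to exactly $N$ levels. Let $\pi^{(N)}$ be its stationary distribution. Ouchi and Masuyama \cite{OM-geo} proved that
\[
\pi^{(N)}_k-\pi_k\sim c\,r^{-N}f(N)\,\pi_k\qquad(N\to\infty)
\]
for each fixed $k$, with an explicit $c>0$. They assume that the $G$-matrix is aperiodic and that the integrated tails of the increments are asymptotically proportional to $r^{-N}f(N)$, where $r>1$ and $f(N)/f(N-1)\to1$. The same authors treat long-tailed increments in \cite{OM-level,OM-tv}.

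These results concern one particular way of bounding the increments. We ask whether the factor $r^{-N}$ is forced by the bound $N$, or whether it comes from the way in which the long jumps are cut.

To make the question precise, call an admissible matrix $\wt P$ on $\mathbb S$ a \emph{redistribution} of $P$ if
\[
\wt A_k=A_k,\quad \wt B_k=B_k\quad(k=-1,0),\qquad
\sum_{k\ge1}\wt A_k=\sum_{k\ge1}A_k,\quad
\sum_{k\ge1}\wt B_k=\sum_{k\ge1}B_k.
\]
Like the LI truncation, a redistribution changes only the sizes of upward jumps. Let $\wt\pi$ denote its stationary distribution, and let $\|\cdot\|$ be the sum of the absolute values of all entries. We study
\[
E_N=\inf\bigl\{\|\wt\pi-\pi\|:\ \wt P\text{ is a redistribution of }P\text{ with increments at most }N\bigr\}.
\]
We also write $E_N^*\le E_N$ for the infimum over all admissible matrices on $\mathbb S$ with increments at most $N$.

Our main contribution is to identify the number $\rho\ge r$ that takes the place of $r$. We assume that the blocks of large index are positive and that $\pi$ has an exponentially heavier tail than the increments. The number $\rho$ is read off from the signs of the continued generating function of $\pi$, and it is the best decay parameter of the increments among all admissible matrices with stationary distribution $\pi$. It gives the exponential rate of $E_N$ when the generating function is meromorphic in the plane. When the generating function is rational, either $E_N$ is of exact order $N^{m-1}\rho^{-N}$ for an explicit integer $m$, or some redistribution with bounded increments has \emph{exactly} the stationary distribution $\pi$. We also find the exact order of $E_N$ for a class of branch-point singularities. Under the same positivity assumption, every stable BMAP/PH/1 queue with bounded batches has $\rho>r$, so its LI truncation is exponentially suboptimal.

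For truncation of the state space, the corresponding optimality question was answered by Zhao and Liu \cite{ZL96}; see \cite{BZ26} for a recent treatment of the M/G/1 type. We know of no earlier study of it for level increments. Describing the distributions generated by a class of chains through their transforms is in the spirit of O'Cinneide's theorem on phase-type distributions \cite{OC90}. Our construction draws on P\'olya's idea of obtaining positive coefficients by multiplication \cite{Polya}, and on the local--global principles for positive solutions of homogeneous polynomial equations due to Einsiedler, Mouat and Tuncel \cite{EMT03} and Dong \cite{Dong23}. Those principles do not settle our problem: our equation is inhomogeneous, and their sign condition fails at every positive point inside the disc of convergence.

Section~\ref{sec:main} states the main theorem and applies it to queues. Section~\ref{sec:conc} discusses its limitations. The theorem is proved in Appendix~\ref{sec:proof}.

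\section{Main results}\label{sec:main}

Section~\ref{subsec:def} introduces our assumptions and defines $\rho$. Section~\ref{subsec:thm} gives the main theorem and two corollaries.

\subsection{Basic definitions and assumptions}\label{subsec:def}

Inequalities between vectors or matrices, including strict ones, are entrywise. We write $a_N\asymp b_N$ if $a_N/b_N$ stays between two positive constants for large $N$, and $[z^n]F$ for the $n$th Taylor coefficient of $F$. The letters $c,C$ denote positive constants that may change from line to line. Put
\[
\wh\pi(z)=\sum_{k\ge1}z^k\pi_k,\qquad
\wh A(z)=\sum_{k\ge1}z^kA_k,\qquad
\wh B(z)=\sum_{k\ge1}z^kB_k.
\]
The balance equations at the positive levels are equivalent to
\begin{equation}\label{eq:balance}
\pi_0\wh B(z)+\wh\pi(z)\wh A(z)
=\wh\pi(z)\bigl(I-A_0-z^{-1}A_{-1}\bigr)+\pi_1A_{-1}.
\end{equation}

Let $G$ be the minimal nonnegative solution of $G=\sum_{k\ge-1}A_kG^{k+1}$, which is stochastic \cite{Neut89}. With $\Phi_0=\sum_{l\ge0}A_lG^l$, define for $k\ge1$
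\[
R_k=\sum_{l\ge0}A_{k+l}G^l(I-\Phi_0)^{-1},\qquad
\beta_k=\pi_0\sum_{l\ge0}B_{k+l}G^l(I-\Phi_0)^{-1}.
\]
In terms of their generating functions, Ramaswami's recursion \cite{Rama88} reads
\begin{equation}\label{eq:rama}
\wh\pi(z)=\wh\beta(z)+\wh\pi(z)\wh R(z).
\end{equation}
We have $R_k\ge A_k$, $\beta_k\ge0$ and $\beta_1=\pi_1>0$. If the increments are at most $N$, then $R_k$ and $\beta_k$ vanish for $k>N$.

Let $r=r(P)$ be the smaller of the radii of convergence of $\wh A$ and $\wh B$, and let $\theta\ge1$ be the radius of convergence of $\wh\pi$. We make two assumptions on $P$. Neither is imposed on the competing matrices $\wt P$.

\begin{ASS}\label{ass:cramer}
$\theta<r$.
\end{ASS}

\begin{ASS}\label{ass:pos}
$A_k>O$ and $B_k>O$ for all sufficiently large $k$.
\end{ASS}

\begin{REM}\label{rem:cramer}
Assumption~\ref{ass:cramer} is the usual Cram\'er-type situation; see \cite{Kimu10} for the tail behavior of $\pi$ in this and other cases. Under Assumption~\ref{ass:pos}, it holds whenever $r<\infty$ and $\wh A(x)$ is unbounded as $x\uparrow r$. Indeed, the spectral radius of the positive matrix $\wh A(x)$ then tends to infinity, whereas it is at most one for $0<x<\theta$, because $\wh\pi(x)\wh A(x)\le\wh\pi(x)$.
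\end{REM}

Let $\tau\le\infty$ be the radius of the largest open disc about the origin to which $\wh\pi$ extends meromorphically. We keep the notation $\wh\pi$ for the extension. Since $\wh\beta$ and $\wh R$ converge for $|z|<r$ and $\wh R(0)=O$, equation \eqref{eq:rama} gives $\tau\ge r>\theta$. By Pringsheim's theorem, $\theta$ is therefore a pole.

Call $x\in(\theta,\tau)$ \emph{mixed} if the leading Laurent coefficient of the row vector $(1,\wh\pi(z))$ at $z=x$ has both a positive and a negative entry. Thus a regular point is mixed if $\wh\pi(x)$ has a negative entry, and a pole is mixed if the coefficient of its highest-order term has entries of both signs. Define
\begin{equation}\label{eq:rho}
\rho=\inf\bigl(\{x\in(\theta,\tau): x\text{ is not mixed}\}\cup\{\tau\}\bigr).
\end{equation}
This number depends only on $\pi$.

\begin{PROP}\label{prop:nec}
Let Assumptions~\ref{ass:basic} and \ref{ass:cramer} hold. Every admissible $\wt P$ with $\pi\wt P=\pi$ satisfies $r(\wt P)\le\rho$. In particular, $r\le\rho$.
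\end{PROP}

\begin{proof}
We may suppose that $r(\wt P)>\theta$. Let $\wh\beta$ and $\wh R$ refer to $\wt P$. As above, $\tau\ge r(\wt P)$. Since $\theta$ is a pole of $\wh\pi$, the matrix $I-\wh R(\theta)$ is singular. Hence, for $\theta<x<r(\wt P)$, the matrix $\wh R(x)\ge(x/\theta)\wh R(\theta)$ has spectral radius greater than one.

Suppose that such an $x$ is not mixed. Up to sign, the leading coefficient of $(1,\wh\pi)$ at $x$ is a nonzero vector $(w_0,v)\ge0$, and \eqref{eq:rama} gives
\[
v=w_0\wh\beta(x)+v\wh R(x).
\]
If $w_0>0$, then $v\ge w_0x\pi_1>0$. If $w_0=0$, then \eqref{eq:balance} gives $v=v\sum_{k\ge-1}x^k\wt A_k$, and $v>0$ by irreducibility. In both cases $v\wh R(x)\le v$ with $v>0$, so the spectral radius is at most one. This is a contradiction.
\end{proof}

It is convenient to clear the poles. For $\theta<T<\tau$, let $d$ be a nonzero real polynomial of least degree such that $d\wh\pi$ has no pole in $|z|\le T$, and put
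\begin{equation}\label{eq:p}
p(z)=d(z)\bigl(1,\wh\pi(z)\bigr).
\end{equation}
The entries of $p$ have no common zero in $|z|\le T$. A point $x\in(\theta,T]$ is mixed exactly when $p(x)$ has entries of both signs, so the mixed points form an open set.

If $\rho<\tau$, take $T>\rho$ and choose the sign of $d$ so that $p(\rho)\ge0$. At least one entry of $p$ is negative immediately to the left of $\rho$, and each such entry vanishes at $\rho$. Let $m\ge1$ be the least multiplicity of the zero $\rho$ among these entries. It does not depend on $T$.

\begin{REM}\label{rem:scalar}
If $M_1=1$ and $\rho<\tau$, then $\rho$ is the first zero or pole of $\wh\pi$ to the right of $\theta$, and $m$ is its order.
\end{REM}

\begin{REM}\label{rem:mero}
If $\wh A$ and $\wh B$ are rational, or meromorphic in $\mathbb C$, then so is $\wh\pi$. This follows from \eqref{eq:balance}, because $\sigma<0$ makes $I-\sum_{k\ge-1}z^kA_k$ invertible for $z$ slightly larger than one.
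\end{REM}

\subsection{The main theorem and its corollaries}\label{subsec:thm}

The main theorem shows that the bound in Proposition~\ref{prop:nec} is sharp and relates $\rho$ to the best approximation error. We use the convention $1/\infty=0$.

\begin{THM}\label{thm:main}
Let Assumptions~\ref{ass:basic}, \ref{ass:cramer} and \ref{ass:pos} hold.
\begin{enumerate}
\item[\rm(i)] We have
\[
\rho=\sup\{r(\wt P):\pi\wt P=\pi\},
\]
whether $\wt P$ ranges over all admissible matrices on $\mathbb S$ or only over the redistributions of $P$. Moreover, $\limsup_{N\to\infty}E_N^{1/N}\le1/\rho$.

\item[\rm(ii)] If $\wh\pi$ is meromorphic in $\mathbb C$, then $\lim_{N\to\infty}E_N^{1/N}=1/\rho$.

\item[\rm(iii)] If $\wh\pi$ is rational and $\rho<\infty$, then $E_N\asymp N^{m-1}\rho^{-N}$.

\item[\rm(iv)] Some admissible matrix on $\mathbb S$ with bounded increments has stationary distribution $\pi$ if and only if $\wh\pi$ is rational and $\rho=\infty$. In that case the matrix can be taken to be a redistribution of $P$, and $E_N=0$ for all large $N$.

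\item[\rm(v)] Suppose that $\tau<\infty$ and that, for some real polynomial $d$, some $\kappa>1$ and some vector $v>0$,
\[
[z^n]\,d(z)\wh\pi(z)\sim v\,n^{-\kappa}\tau^{-n}.
\]
Suppose also that the entries of $p=d\,(1,\wh\pi)$ have no common zero in $|z|\le\tau$, and that $p(x)$ has entries of both signs for $\theta<x\le\tau$. Then $E_N\asymp N^{-\kappa}\tau^{-N}$.
\end{enumerate}
All statements also hold for $E_N^*$, except possibly {\rm(ii)} and {\rm(iii)} when $\rho$ is a pole of $\wh\pi$ whose leading coefficient has a zero entry.
\end{THM}

\begin{proof}
See Appendix~\ref{sec:proof}.
\end{proof}

The upper bounds are obtained in two stages. We first resize the jumps so that their tail becomes lighter while $\pi$ stays the same, and we then apply the LI truncation to the new matrix. For large $N$, any prescribed finite number of blocks can be left unchanged.

\begin{REM}\label{rem:LI}
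Lemma~\ref{lem:LI} gives $\limsup_N\|\pi^{(N)}-\pi\|^{1/N}=1/r$. Hence the LI truncation is exponentially suboptimal whenever $\rho>r$, and in the meromorphic case its exponential rate is optimal if and only if $\rho=r$. Equality can occur. If $M_1=1$, $\wh B$ is rational and $\wh A$ converges beyond $r$, then \eqref{eq:balance} shows that $r$ is a pole of $\wh\pi$, so that $\rho=r$.
\end{REM}

For the first corollary, consider the BMAP/GI/1 queue at departure epochs \cite{Luca91}. Let $D(z)=\sum_{l\ge0}z^lD_l$ describe the arrival process, where $D(1)\ne D_0$ is an irreducible generator, and let $S$ be a service time. Then $B_{-1}=A_{-1}$ and
\begin{align*}
\sum_{k\ge-1}z^{k+1}A_k&=\mathcal A(z):=\EE[\exp(D(z)S)],\\
\sum_{k\ge0}z^{k+1}B_k&=(-D_0)^{-1}[D(z)-D_0]\mathcal A(z).
\end{align*}
The balance equations become
\begin{equation}\label{eq:bmap}
[\pi_0+\wh\pi(z)][zI-\mathcal A(z)]=\pi_0(-D_0)^{-1}D(z)\mathcal A(z).
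\end{equation}
Assumption~\ref{ass:pos} holds if the numbers of arrivals along closed phase paths have greatest common divisor one. This is the case, for example, for Markov-modulated Poisson arrivals.

\begin{COR}\label{cor:bmap}
Consider a BMAP/GI/1 queue with bounded batch sizes and phase-type service times that satisfies Assumptions~\ref{ass:basic} and \ref{ass:pos}. Then Assumption~\ref{ass:cramer} holds, $\wh\pi$ is rational, and $\rho>r$. If the service times are Erlang of odd order, then some redistribution with bounded increments has stationary distribution exactly $\pi$.
\end{COR}

\begin{proof}
The function $H(t)=\EE[\exp(tS)]$ is rational, and its abscissa of convergence $t^*>0$ is a pole. For $x>0$, let $\nu(x)$ be the Perron eigenvalue of $D(x)$, and let $w(x)>0$ be a corresponding right eigenvector, chosen real-analytic in $x$. The function $\nu$ increases strictly to infinity, and $\nu(1)=0$.

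We have $\mathcal A(x)w(x)=H(\nu(x))w(x)$ as long as $\nu(x)<t^*$. Hence $\nu(r)=t^*$, and $\wh A(x)$ is unbounded as $x\uparrow r$. Also $\mathcal A(z)=H(D(z))$ is rational. Remarks~\ref{rem:cramer} and \ref{rem:mero} show that $\theta<r$ and that $\wh\pi$ is rational.

Multiplying \eqref{eq:bmap} by $w(x)$ and continuing along the positive axis, we obtain
\begin{equation}\label{eq:perron}
[\pi_0+\wh\pi(x)]\,w(x)=\frac{\nu(x)\,\pi_0(-D_0)^{-1}w(x)}{x/H(\nu(x))-1}.
\end{equation}
Let $x\ge r$ be a point at which $1/H(\nu(x))$ is finite and nonpositive. The right-hand side of \eqref{eq:perron} is then finite and negative. If $\wh\pi$ is regular at $x$, it follows that $\wh\pi(x)$ has a negative entry. If $x$ is a pole, its leading coefficient is orthogonal to $w(x)>0$ and so has entries of both signs. In either case $x$ is mixed.

This applies to $x=r$. The points of $(\theta,r)$ are mixed by Proposition~\ref{prop:nec}, and the mixed points form an open set, so $\rho>r$. For Erlang service times of odd order $k$, we have $1/H(t)=(1-t/t^*)^k\le0$ for all $t\ge t^*$. Then $\rho=\infty$, and Theorem~\ref{thm:main}(iv) applies.
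\end{proof}

The second corollary concerns increments with gamma-type tails, the kind used in \cite{OM-geo} to motivate the factor $f(N)$. The LI error has the same form for all shape parameters, but the best error does not.

\begin{COR}\label{cor:gamma}
Consider the M/G/1 queue with arrival rate $\lambda$ and gamma service times of shape $\alpha>0$ and rate $\mu>\alpha\lambda$. Put $r=1+\mu/\lambda$. Then $\|\pi^{(N)}-\pi\|\asymp N^{\alpha-1}r^{-N}$, whereas
\[
\begin{array}{ll}
E_N\asymp N^{-\alpha-1}r^{-N}&\text{if $\alpha$ is not an integer},\\[1mm]
E_N\asymp\rho^{-N}&\text{if $\alpha$ is an even integer},\\[1mm]
E_N=0\ \text{ for all large }N\quad&\text{if $\alpha$ is an odd integer}.
\end{array}
\]
In the even case, $\rho$ is the unique root of $x(x-r)^\alpha=(r-1)^\alpha$ in $(r,\infty)$. The same formulas hold for $E_N^*$.
\end{COR}

\begin{proof}
Here $\mathcal A=1/\omega$, where $\omega(z)=((r-z)/(r-1))^\alpha$. Thus $A_k\asymp B_k\asymp k^{\alpha-1}r^{-k}$. All our assumptions hold, by Remark~\ref{rem:cramer}, and Lemma~\ref{lem:LI} gives the order of the LI error. By \eqref{eq:bmap},
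\begin{equation}\label{eq:gamma}
\wh\pi(z)=-\pi_0z+\frac{\pi_0z(1-z)\,\omega(z)}{1-z\omega(z)}.
\end{equation}
The odd case is contained in Corollary~\ref{cor:bmap}. In the even case, $x\omega(x)$ increases from zero to infinity on $[r,\infty)$. The function $\wh\pi$ is negative until $x\omega(x)=1$, where it has a simple pole. Remark~\ref{rem:scalar} and Theorem~\ref{thm:main}(iii) give the claim.

Now let $\alpha$ be nonintegral. Then $\tau=r$, and \eqref{eq:gamma} is meromorphic in $\mathbb C\setminus[r,\infty)$ with no poles near $r$. Let $d$ be a real polynomial whose zeros are the finitely many poles in $|z|\le r$, with their multiplicities. The entries of $p=d\,(1,\wh\pi)$ have no common zero in this disc. Also, $p(x)$ has entries of both signs on $(\theta,r]$, by Proposition~\ref{prop:nec} and because $\wh\pi(r)=-\pi_0r<0$.

The function $F(z)=d(z)[\wh\pi(z)+\pi_0z]$ is analytic in a slightly larger disc slit along $[r,\infty)$, and $F(z)\sim a(1-z/r)^\alpha$ as $z\to r$, with $a\ne0$. For such functions, the transfer theorem \cite[Corollary VI.1]{FS09} states that
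\[
[z^n]F\sim\frac{a}{\Gamma(-\alpha)}\,n^{-\alpha-1}r^{-n}.
\]
Choose the sign of $d$ to make this positive. Since $F-d\wh\pi$ is a polynomial, Theorem~\ref{thm:main}(v) applies with $\kappa=\alpha+1$.
\end{proof}

For example, the M/$\mathrm E_2$/1 queue with traffic intensity $1/3$ has $r=7$ and
\[
\wh\pi(z)=\frac{2z(13-z)}{3(4-z)(9-z)}.
\]
Its LI error is of order $N7^{-N}$, and its best error is of order $9^{-N}$.

\section{Concluding remarks}\label{sec:conc}

Theorem~\ref{thm:main} separates two decay parameters. The parameter $r$ belongs to the transition matrix and governs the LI truncation. The parameter $\rho$ belongs to the stationary distribution, and under our assumptions it governs the best bounded-increment approximation in the meromorphic case. Poles off the positive axis do not limit the exponential rate, and neither do mixed poles on it.

Our redistributions are constructed from $\wh\pi$. The theorem therefore describes what bounded increments can achieve, but it does not supply a faster algorithm for an unknown $\pi$. It would be useful to know how much of the gain can be obtained by a rule that uses only the blocks $A_k$ and $B_k$.

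Three cases remain open. We have not treated $\theta=r$, nor chains whose blocks have zero entries for infinitely many indices. Finally, when $\tau<\infty$ and the conditions of Theorem~\ref{thm:main}(v) fail, the theorem gives only an upper bound on $E_N$. This includes branch points at which the vector $v$ has entries of both signs.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Assumptions~\ref{ass:basic}, \ref{ass:cramer} and \ref{ass:pos} are in force throughout. The proof uses an estimate for the LI truncation, a construction of redistributions that preserve $\pi$, and a lower bound.

We first fix an integer $K$. Choose $n_0\ge1$ such that $A_k>O$ and $B_k>O$ for $k\ge n_0$. Select finitely many paths of positive probability that connect all ordered pairs of states in levels $0,\dots,n_0$. Select also a first-passage path to level $1$ from each state of level $2$. Let $K>n_0$ be any integer exceeding all increments on these paths.

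Call an M/G/1-type stochastic matrix \emph{$K$-compatible} if its blocks of index less than $K$ are those of $P$. Such a matrix is irreducible. Indeed, levels $0,\dots,n_0$ communicate, translates of the first-passage paths lead from every higher state to level $1$, and jumps of size $n_0$ lead from levels $1,\dots,n_0$ to every higher state.

\subsection{An estimate for the LI truncation}

The upper bound below is a standard application of the Poisson equation, which also underlies the difference formula in \cite{OM-level}.

\begin{LEM}\label{lem:LI}
Let $\wt P$ be admissible and $K$-compatible, and put $a_k=\|\wt A_k\|+\|\wt B_k\|$. For $N\ge K$, the LI truncation $\wt P^{(N)}$ is a redistribution of $\wt P$, and
\[
c\sum_{k>N}a_k\le\|\wt\pi^{(N)}-\wt\pi\|\le C\sum_{k>N}(k-N)a_k,
\]
where $c$ and $C$ depend only on $\wt P$.
\end{LEM}

\begin{proof}
We drop the tildes. The matrix $P^{(N)}$ is $K$-compatible and its drift is at most $\sigma$, so it is a redistribution.

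The vector $\pi(P^{(N)}-P)=(\pi-\pi^{(N)})(P^{(N)}-I)$ has norm at most $2\|\pi^{(N)}-\pi\|$. Its mass on level $N$ is $\pi_0\sum_{k>N}B_ke$, and its mass on levels $N$ and $N+1$ together is at least $\pi_1\sum_{k>N}A_ke$. This proves the lower bound.

For $f:\mathbb S\to[-1,1]$, let $h$ be the expected sum of $f-\pi f$ before the chain hits a fixed state of level $0$, as a function of the initial state. Then $h-Ph=f-\pi f$. Writing $h_k$ for the restriction of $h$ to level $k$, we have
\[
h_k=y_k+Gh_{k-1}\qquad(k\ge2),
\]
where $y_k$ is the contribution before the first passage to level $k-1$. The vectors $y_k$, $h_0$ and $h_1$ are bounded uniformly in $k$ and $f$, since the mean passage times are finite.

The stochastic matrix $G\ge A_{n_0}G^{n_0+1}$ has a positive column. It therefore contracts the difference between the largest and smallest entries of a vector by a fixed factor less than one. Hence this difference is uniformly bounded for $h_k$, and so is $h_k-h_{k-1}=y_k+(G-I)h_{k-1}$.

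In particular, the one-step increments of $h$ under $P^{(N)}$ are bounded. Applying stationarity to $h$ clipped at $\pm t$ and letting $t\to\infty$, we get $\pi^{(N)}(P^{(N)}h-h)=0$. Consequently,
\[
|(\pi^{(N)}-\pi)f|=|\pi^{(N)}(P^{(N)}h-Ph)|\le C\sum_{k>N}(k-N)a_k.
\]
Taking the supremum over $f$ gives the upper bound.
\end{proof}

\subsection{Redistributions that preserve the stationary distribution}

\begin{PROP}\label{prop:constr}
In each of the following cases there is a $K$-compatible redistribution $\wt P$ of $P$ that satisfies $\pi\wt P=\pi$ and has the stated property.
\begin{enumerate}
\item[\rm(a)] Let $\theta<T<\infty$, $\kappa>1$ and $\psi_n=(n+1)^{-\kappa}T^{-n}$. Suppose that, for some real polynomial $d$, the entries of $p=d\,(1,\wh\pi)$ have Taylor coefficients $O(\psi_n)$ and no common zero in $|z|\le T$, and that $p(x)$ has entries of both signs for $\theta<x\le T$. Then $\|\wt A_n\|+\|\wt B_n\|=O(\psi_n)$.
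\item[\rm(b)] If $\rho<\tau$, then $\|\wt A_n\|+\|\wt B_n\|=O(n^{m-1}\rho^{-n})$.
\item[\rm(c)] If $\wh\pi$ is rational and $\rho=\infty$, then $\wt P$ has bounded increments.
\end{enumerate}
\end{PROP}

\begin{proof}
We prove (a) in six steps and then modify the argument for (b) and (c). The idea is to find a rapidly decaying solution of the balance equations that may have negative coefficients, and to make it nonnegative by adding a solution of the homogeneous equation. Fix
\[
\theta<x_0<x_1<\min(r,T),\qquad \chi(z)=z^K(z-1)^2.
\]
Divisibility by $\chi$ refers to functions analytic in $|z|<x_1$. Let $\W$ be the set of real power series with coefficients $O(\psi_n)$. It is an algebra because $\kappa>1$.

\medskip\noindent\emph{Step 1: reduction to one equation.}
Fix a phase $j$. Let $u(z)$ be the column vector consisting of the $j$th entry of $\pi_0\wh B(z)$ followed by the $j$th column of $\wh A(z)$. Its coefficients $u_n$ are nonnegative, and positive for $n\ge K$. Multiplying the $j$th entry of \eqref{eq:balance} by $d$ gives
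\[
p\,u=g,
\]
where $g\in\W$ is $d$ times the $j$th entry of the right-hand side of \eqref{eq:balance}.

It suffices to find, for each $j$, a vector $\wt u$ whose coefficients are nonnegative and have the required decay, such that
\begin{equation}\label{eq:goal}
p\,\wt u=g\qquad\text{and}\qquad\chi\text{ divides }\wt u-u.
\end{equation}
Indeed, $\wt u$ and $u$ then have the same coefficients of index less than $K$, and the same value and derivative at $z=1$. For $n\ge K$, take the last $M_1$ entries of $\wt u_n$ as the $j$th column of $\wt A_n$. With $\wt u_{n,0}$ denoting the first entry and $\overline B=\sum_{n\ge K}B_n$, put
\[
\wt B_n(i,j)=\overline B(i,j)\,\wt u_{n,0}/(\pi_0\overline B)_j .
\]
Keep all other blocks. Then $(\pi_0\wt B_n)_j=\wt u_{n,0}$, and the sums $\sum_{n\ge1} A_n$, $\sum_{n\ge1} B_n$ and $\sum_{n\ge1} nA_n$ are preserved. Thus $\wt P$ is a $K$-compatible redistribution. The balance equation at level $0$ is unchanged, and \eqref{eq:goal} gives \eqref{eq:balance} for $\wt P$. Hence $\pi\wt P=\pi$.

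\medskip\noindent\emph{Step 2: a B\'ezout identity.}
We use a Banach algebra argument of the kind found in \cite{CNW73}. Consider the algebra of complex power series with $\|a\|_T=\sum_n|a_n|T^n<\infty$. Its characters are the evaluations at points of $|z|\le T$, so the entries of $p$ generate the unit ideal. Taking real parts of coefficients and truncating, we find a real polynomial column vector $b'$ such that $a=1-pb'\in\W$ satisfies $\|a\|_T<1$.

Among $l$ indices that sum to $n$, one is at least $n/l$. Therefore
\[
|[z^n]a^l|\le C\,l^{\kappa+1}\|a\|_T^{l-1}\psi_n\qquad(l\ge1).
\]
It follows that $b=b'\sum_{l\ge0}a^l$ has entries in $\W$, and $pb=1$. The matrix $\Pi=I-bp$ has entries in $\W$ and satisfies $p\Pi=0$.

\medskip\noindent\emph{Step 3: a solution without sign constraints.}
Write $u=u^\circ+\chi y$, where $u^\circ$ is a real polynomial vector and $y$ is analytic in $|z|<r$. The coefficients of $y$ satisfy $y_k=O(x_1^{-k})$. For an integer $L$, put
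\[
y_{<L}=\sum_{k<L}y_kz^k,\qquad u^{[L]}=bg+\Pi\,(u^\circ+\chi y_{<L}).
\]
Then $pu^{[L]}=g$. Since $u=bg+\Pi u$, we also have $u^{[L]}-u=\chi\Pi(y_{<L}-y)$. Thus $u^{[L]}$ satisfies \eqref{eq:goal}, and its coefficients equal $u_n$ for $n<L$.

For $n\ge L\ge k$ we have $\psi_{n-k}\le T^{-(L-k)}\psi_{n-L}$. Hence
\begin{equation}\label{eq:signed}
\bigl\|[z^n]u^{[L]}\bigr\|\le C\psi_n+C\sum_{k<L}x_1^{-k}\psi_{n-k}\le Cx_1^{-L}\psi_{n-L}\qquad(n\ge L),
\end{equation}
with $C$ independent of $n$ and $L$.

\medskip\noindent\emph{Step 4: a homogeneous solution with positive values.}
For $x\in[x_0,T]$, the positive and negative parts $p^+$ and $p^-$ of $p=p(x)$ are both nonzero. With $|\cdot|$ denoting the Euclidean norm, the column vector
\[
\xi(x)=e+\frac{(pe)^-}{|p^+|^2}(p^+)^\top+\frac{(pe)^+}{|p^-|^2}(p^-)^\top
\]
is continuous and positive. It satisfies $p\xi=0$, and so $\Pi\xi=\xi$. Take a real polynomial vector $\zeta$ sufficiently close to $\xi$ on $[x_0,T]$, and put $s=\chi\Pi\zeta$. Then $s$ has entries in $\W$, and
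\begin{equation}\label{eq:s}
ps=0,\qquad\chi\text{ divides }s,\qquad s(x)>0\quad(x_0\le x\le T).
\end{equation}

\medskip\noindent\emph{Step 5: a multiplier that gives positive coefficients.}
For $0<\delta\le1$, put $t_n=\min\{x_0+\delta(n-L)^+,\,T\}$ and
\[
\gamma_n=\frac{(1+\delta(n-L)^+)^{-\kappa}}{t_1t_2\cdots t_n},\qquad\gamma(z)=\sum_{n\ge0}\gamma_nz^n.
\]
For fixed $L$ and $\delta$, we have $\gamma\in\W$. Moreover,
\begin{equation}\label{eq:gammabound}
\gamma_n=x_0^{-n}\quad(n\le L),\qquad\gamma_n\ge x_0^{-L}\psi_{n-L}\quad(n\ge L).
\end{equation}
We claim that there are $\delta$, $J$ and $c>0$, all independent of $L$, such that
\begin{equation}\label{eq:positive}
[z^n](s\gamma)\ge c\,\gamma_ne\qquad(n\ge J).
\end{equation}

Let $n\ge J$ and $l=(n-L)^+$. We have $[z^n](s\gamma)/\gamma_n=\sum_{k=0}^ns_k\gamma_{n-k}/\gamma_n$, where $s_k=[z^k]s$ and
\[
\frac{\gamma_{n-k}}{\gamma_n}=t_nt_{n-1}\cdots t_{n-k+1}\,Q_k^\kappa,
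\qquad Q_k=\frac{1+\delta l}{1+\delta(l-k)^+}.
\]
For $k\le J$ this ratio is $t_n^k+O_J(\delta)$. The terms with $k\le J$ therefore sum to
\[
s(t_n)+O(J^{1-\kappa})+O_J(\delta).
\]
Of the factors $t_n,\dots,t_{n-k+1}$, at least $(k-l)^+$ equal $x_0$, and the others are at most $T$. The sum of the terms with $k>J$ is thus bounded in norm by
\[
C\sum_{k>J}(k+1)^{-\kappa}(x_0/T)^{(k-l)^+}Q_k^\kappa .
\]
If $k\le l/2$ or $\delta l\le1$, then $Q_k\le2$, and these terms contribute $O(J^{1-\kappa})$. Otherwise $1+\delta l\le4\delta k$, so the remaining terms contribute at most
\[
C\delta^\kappa\sum_{k\ge0}\frac{(x_0/T)^{(k-l)^+}}{(1+\delta(l-k)^+)^\kappa}\le C\delta^{\kappa-1}.
\]
All these estimates are uniform in $n$ and $L$. Since $s$ is continuous and positive on $[x_0,T]$, we obtain \eqref{eq:positive} by choosing first $J\ge K$ large and then $\delta$ small.

\medskip\noindent\emph{Step 6: combining the two solutions.}
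For $L\ge J$ and $\eta>0$, the vector
\begin{equation}\label{eq:utilde}
\wt u=u^{[L]}+\eta\,s\gamma
\end{equation}
has entries in $\W$ and satisfies \eqref{eq:goal}. Its coefficients equal $u_n\ge0$ for $n<K$.

For $K\le n<J$, we have $u_n>0$, and $[z^n](s\gamma)$ does not depend on $L$. We can therefore fix $\eta$, independently of $L$, so that these finitely many coefficients of $\wt u$ are positive. For $J\le n<L$, positivity follows from \eqref{eq:positive}. For $n\ge L$, equations \eqref{eq:signed}, \eqref{eq:gammabound} and \eqref{eq:positive} give
\[
[z^n]\wt u\ge\bigl(\eta c\,x_0^{-L}-Cx_1^{-L}\bigr)\psi_{n-L}\,e.
\]
This is positive for large $L$ because $x_0<x_1$. Part (a) follows.

\medskip\noindent\emph{Proof of {\rm(b)}.}
Take $p$ as in \eqref{eq:p} for a radius in $(\rho,\tau)$, with $p(\rho)\ge0$. Let $p_i$ be an entry that is negative immediately to the left of $\rho$ and vanishes there to order exactly $m$. Let $\Lambda(z)$ be the diagonal matrix with $(1-z/\rho)^{-m}$ in position $i$ and ones elsewhere.

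The entries of $p\Lambda$ are analytic and have no common zero on the chosen disc. On $(\theta,\rho)$ they have the same signs as those of $p$. At $\rho$, the $i$th entry is negative and another entry is positive. Hence $p\Lambda$ has entries of both signs on $(\theta,T]$ for some $T$ slightly larger than $\rho$. With this $T$ and $\kappa=2$, carry out Steps 1--3 for $p$, and Steps 2, 4 and 5 for $p\Lambda$. In particular, $p\Lambda s=0$.

We show that \eqref{eq:positive} holds for $\Lambda s\gamma$ and all $L\ge J$, after $J$ has been increased. Let $h_n$ be the coefficients of the $i$th entry of $s\gamma$. Division by $1-z/\rho$ turns them into
\[
h_n+\rho^{-n}\sum_{k<n}h_k\rho^k.
\]
For $k\le L$, the numbers $h_k$ do not depend on $L$. They are positive for $k\ge J$, and $h_k\rho^k\ge c(\rho/x_0)^k$ for $J\le k\le L$. Since $x_0<r\le\rho$, there is a $J'>J$ such that the sum is nonnegative whenever $n,L\ge J'$. The new coefficients are then at least $c\gamma_n$, and those of index at most $L$ again do not depend on $L$. Repeating this $m$ times proves the assertion.

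Step 6 now applies to $\wt u=u^{[L]}+\eta\Lambda s\gamma$. Since $T>\rho$, the coefficients of this vector are $O(n^{m-1}\rho^{-n})$.

\medskip\noindent\emph{Proof of {\rm(c)}.}
Let $d$ be the least common denominator of the entries of $\wh\pi$. The entries of $p$ are then polynomials with greatest common divisor one, and $g$ is a polynomial. We take $b$ polynomial, so that $u^{[L]}$ is polynomial too.

Dong's theorem \cite[Theorem 2.1]{Dong23} states the following. Suppose that real polynomials $p_i$ have greatest common divisor one and that, at each point of a closed set $X\subset\mathbb R$, their values include both signs. Then $\sum_ip_if_i=0$ for some real polynomials $f_i$ that are positive on $X$. Fix $x_0\in(\theta,r)$, apply this with $X=[x_0,\infty)$, and multiply by $\chi$. We obtain a polynomial vector $s$ that satisfies \eqref{eq:s} for every $T>x_0$.

Every entry of $s$ has a positive leading coefficient. Choose $T>x_0$ so large that, for every $l$, each entry of $\sum_{k\ge l}s_kT^k$ is positive unless all its terms vanish. Steps 3, 5 and 6 with this $T$ and $\kappa=2$ give a vector \eqref{eq:utilde} with nonnegative coefficients.

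In \eqref{eq:utilde}, replace $\gamma$ by its Taylor polynomial of degree $N\ge\deg u^{[L]}$. The result is a polynomial vector that satisfies \eqref{eq:goal}. Its coefficients of index at most $N$ are unchanged. For $1\le l\le\deg s$, its coefficient of index $N+l$ is
\[
\eta\sum_{k\ge l}s_k\gamma_{N+l-k}
=\eta\,\gamma_{N+l}\sum_{k\ge l}s_k\bigl(T^k+o(1)\bigr)\qquad(N\to\infty).
\]
This is nonnegative for large $N$ by the choice of $T$, and all later coefficients vanish.
\end{proof}

\subsection{A lower bound}

\begin{PROP}\label{prop:lower}
Let $d(z)$ be a real power series with absolutely summable coefficients, and put $q_n=[z^n]\,d(z)(1,\wh\pi(z))$. Let $\phi_n=n^ax^{-n}$, where $a\in\mathbb R$ and $x>\theta$. Suppose that $q_n/\phi_n$ converges to a nonzero vector $(w_0,v)\ge0$, and put
\[
\eta_L=\sup_{n\ge L}\max_i\,(q_{n,i})^-.
\]
Then there are $c$, $C$ and $L_0$ such that
\[
E_N\ge c\,\phi_{N+L}-C\eta_L\qquad(N\ge1,\ L\ge L_0).
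\]
If $w_0>0$ or $v>0$, the same holds for $E_N^*$.
\end{PROP}

\begin{proof}
Let $\wt P$ be a competing matrix with increments at most $N$, and let $\beta_k$ and $R_k$ refer to $\wt P$. Put $\varepsilon=\|\wt\pi-\pi\|$ and $n=N+L$. We may assume that $\varepsilon\le\phi_n$. Below, $o(1)$ refers to $L\to\infty$, and all estimates are uniform in $N$ and $\wt P$.

Since $\varepsilon=o(1)$, we have $\beta_1=\wt\pi_1\ge\pi_1/2$ for large $L$. Equation \eqref{eq:rama} for $\wt P$ at $z=1$ then shows that $\wh\beta(1)$ and $\wh R(1)$ are bounded. Replacing $\wt\pi$ by $\pi$ in that equation therefore causes an error whose coefficients have total norm $O(\varepsilon)$. Write $q_l=(d_l,q_l')$, multiply by $d(z)$, and take the coefficient of $z^n$. This gives
\begin{equation}\label{eq:coef}
q_n'=\sum_{k=1}^N\bigl(d_{n-k}\beta_k+q'_{n-k}R_k\bigr)+O(\varepsilon).
\end{equation}

Fix $x_1\in(\theta,x)$ and $\lambda\in(\theta/x_1,1)$. For large $L$ and all $l\ge L$,
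\[
q_l\ge\lambda\phi_l\,(w_0,v)-\eta_Le^\top,\qquad\phi_l\ge x_1\phi_{l+1}.
\]
All indices $n-k$ in \eqref{eq:coef} are at least $L$. Dividing by $\phi_n$, we obtain
\begin{equation}\label{eq:key}
\lambda\bigl[w_0\wh\beta(x_1)+v\wh R(x_1)\bigr]\le v+\Delta e^\top,
\qquad\Delta=o(1)+C\,\frac{\varepsilon+\eta_L}{\phi_n}.
\end{equation}
It remains to bound $\Delta$ below by a positive constant for large $L$.

Suppose first that $v_i=0$ for some $i$. Then \eqref{eq:key} gives
\[
\Delta\ge\lambda\bigl[w_0\pi_1/2+v\wh R(1)\bigr]_i.
\]
This suffices if $w_0>0$. If $w_0=0$, then $v\ne0$, and we use $\wh R(1)\ge\sum_{k\ge1}\wt A_k=\wh A(1)>O$. Only this last case requires $\wt P$ to be a redistribution.

Suppose next that $v>0$, and fix $\lambda'\in(\theta/(\lambda x_1),1)$. If $\Delta$ is smaller than a suitable positive constant, then \eqref{eq:key} gives
\[
v\wh R(\theta)\le(\theta/x_1)\,v\wh R(x_1)\le\lambda'v.
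\]
In that case $\wh R(\theta)$ and $(I-\wh R(\theta))^{-1}$ are uniformly bounded.

Since $\theta<\tau$ is a pole of $\wh\pi$, there is a real polynomial $d^*$ such that $d^*\wh\pi$ has a simple pole at $\theta$ and no other singularity in $|z|\le\theta$. Hence $\theta^l[z^l](d^*\wh\pi)\to v^*$ for some $v^*\ne0$. Apply \eqref{eq:coef} with $d^*$ in place of $d$ and with $L>\deg d^*$, so that the terms containing $\beta_k$ vanish. Multiplying by $\theta^n$ and using $\varepsilon\theta^n\le\phi_n\theta^n=o(1)$, we find
\[
v^*=v^*\wh R(\theta)+o(1).
\]
Thus $v^*=o(1)$, which is impossible for large $L$.
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Let $T\in(\theta,\rho)$. The vector $p$ in \eqref{eq:p} is analytic near the closed disc $|z|\le T$, so Proposition~\ref{prop:constr}(a) applies with $\kappa=2$. It yields a redistribution $\wt P$ with $\pi\wt P=\pi$ and $r(\wt P)\ge T$. Together with Proposition~\ref{prop:nec}, this proves the formula for $\rho$. Lemma~\ref{lem:LI} applied to $\wt P$ gives $E_N=O(T^{-N})$, and we let $T\uparrow\rho$.

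(ii) By (i), we need only prove the lower bound when $\rho<\infty$. Take $p$ as in \eqref{eq:p} with $T>\rho$ and $p(\rho)\ge0$, and put
\[
q_n=[z^n]\,p(z)(1-z/\rho)^{-m},\qquad\phi_n=n^{m-1}\rho^{-n}.
\]
Then $q_n/\phi_n\to p(\rho)/(m-1)!$. By the definition of $m$, an entry of $p$ whose order of vanishing at $\rho$ is less than $m$ (possibly zero) is positive immediately to the left of $\rho$. The corresponding entry of $q_n$ is therefore eventually positive. Every other entry of $p(z)(1-z/\rho)^{-m}$ is analytic on $|z|\le T$. Thus $\eta_L=O(T^{-L})$.

Given $\epsilon>0$, choose $T$ with $T^\epsilon>\rho^{1+\epsilon}$. Apply Proposition~\ref{prop:lower} to the series $d(z)(1-z/\rho)^{-m}$ with $L=\lceil\epsilon N\rceil$. It gives $\liminf_NE_N^{1/N}\ge\rho^{-1-\epsilon}$, and we let $\epsilon\downarrow0$.

(iii) The upper bound follows from Proposition~\ref{prop:constr}(b) and Lemma~\ref{lem:LI}. For the lower bound, use the argument of (ii) with $T$ larger than $\rho$ and than the moduli of all poles, so that $p$ is a polynomial vector. The entries of $q_n$ that are not eventually positive are now eventually zero. Hence $\eta_L=0$ for a fixed large $L$, and Proposition~\ref{prop:lower} gives $E_N\ge cN^{m-1}\rho^{-N}$.

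(iv) Sufficiency is Proposition~\ref{prop:constr}(c). Conversely, if an admissible $\wt P$ with bounded increments has stationary distribution $\pi$, then $\wh\pi$ is rational by \eqref{eq:rama}, and $\rho=\infty$ by Proposition~\ref{prop:nec}.

(v) Proposition~\ref{prop:constr}(a) with $T=\tau$ and Lemma~\ref{lem:LI} give the upper bound. Proposition~\ref{prop:lower} with $\phi_n=n^{-\kappa}\tau^{-n}$ and $w_0=0$ gives the lower bound, since $\eta_L=0$ for large $L$.

Finally, all upper bounds carry over to $E_N^*\le E_N$. The condition in the last sentence of Proposition~\ref{prop:lower} holds in (v), because $v>0$. In (ii) and (iii), we have $w_0>0$ if $\rho$ is not a pole, and $v>0$ if $\rho$ is a pole whose leading coefficient has no zero entry. This proves the statements about $E_N^*$.
\end{proof}

\end{document}
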